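# Symmetry Slippage in Deep MLPs: Hardness, Composition, and Closed Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant architecture may obey more symmetries than its designer prescribed. Hume, Bamberger, and Bronstein recently showed that computing these extra symmetries is at least as hard as graph isomorphism (GI). We raise this lower bound to $\exists\mathbb R$-hardness, and hence NP-hardness. The result holds for every prescribed finite group, already for four-layer parameter-sharing ReLU networks, and even when there are only two candidate answers. In that case the problem is $\exists\mathbb R$-complete. We then show that the activation is responsible. For tanh, sigmoid, GELU, ELU, and all non-polynomial analytic activations, a polynomial-time simplification makes the network's symmetry group exactly the composition of its layers' groups, so the problem is GI-complete at every depth. As an application, we obtain a closed form for convolutional networks with arbitrary filter supports.

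## 1 Introduction

An equivariant architecture $\mathscr A$ is built to obey a prescribed transformation law $\mathrm A$. The law it actually obeys, $\operatorname{Sym}\mathscr A$, may be larger, and then no choice of weights can represent a target that breaks the extra symmetries. Hume et al. (2026) call a failure of $\operatorname{Sym}\mathscr A\subset\mathrm A$ *symmetry slippage*. They prove that for every finite group $H$, computing generators of $\operatorname{Sym}\mathscr A$ is GI-hard, even under the promise that $\mathscr A$ is $H$-equivariant. They also give sufficient conditions for computing $\operatorname{Sym}\mathscr A$ layer by layer.

GI-hardness is a mild obstacle, since GI is solvable in quasipolynomial time (Babai, 2016). It leaves open whether the symmetries of a deep network can always be found with a graph automorphism solver. We answer this question for parameter-sharing MLPs, the class in which the GI-hardness was established. The answer depends on the activation.

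Our contributions are as follows.

- **(Hardness)** For ReLU and leaky ReLU networks with at least four layers, computing $\operatorname{Sym}\mathscr A$ is $\exists\mathbb R$-hard, and verifying a single symmetry is $\forall\mathbb R$-complete. Refuting a false symmetry can require exponentially many bits of precision.
- **(Composition)** For non-polynomial analytic activations and ELU at any depth, and for ReLU at depth two, $\operatorname{Sym}\mathscr A$ is the composition of the layers' laws once redundant neurons are removed. Computing it is GI-complete.
- **(Closed forms)** We determine the realized law of deep group-convolutional networks. This extends a formula of Hume et al. and corrects it for some nonabelian groups.

## 2 Background and Motivation

**Parameter-Sharing MLPs.** An $L$-layer MLP has finite sets of neurons $I=V_0,V_1,\dots,V_L=O$. Layer $\ell$ has its own set of colors $C_\ell$. Each color $c\in C_\ell$ carries a trainable weight $w_c\in\mathbb R$ and a fixed matrix $A_c\in\mathbb N^{V_\ell\times V_{\ell-1}}$ that counts edges of color $c$. Given an activation $\mathrm a$, put $z_i=x_i$ for $i\in I$, and
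$$s_v=\sum_{c\in C_\ell}w_c\sum_{u\in V_{\ell-1}}A_c(v,u)\,z_u,\qquad z_v=\mathrm a(s_v)\qquad(v\in V_\ell).$$
With $\theta=(w_c)$, the network computes $f^\theta(x)=(z_o)_{o\in O}$. A layer is *simple* if every entry of $\sum_cA_c$ is at most $1$, and *dense* if every entry equals $1$. Dense layers are the colored complete bipartite graphs used in the GI-hardness proof of Hume et al. The size of an MLP counts its neurons, colors, and edges with multiplicity.

**Transformation Laws.** Permutations act by $(Px)_{Pi}=x_i$. The realized law is
$$\operatorname{Sym}\mathscr A=\{(P,Q)\in S_I\times S_O: f^\theta P=Qf^\theta\text{ for all }\theta\}.$$
If a group $H$ acts on $I$ and $O$, we write $\underline H$ for its image in $S_I\times S_O$. Laws compose as relations.

Let $\Sigma$ be the layered colored multigraph of $\mathscr A$. An automorphism of $\Sigma$ is a tuple of permutations $(P_0,\dots,P_L)$ with $A_c(P_\ell v,P_{\ell-1}u)=A_c(v,u)$ for all $\ell$, $c$, $v$, $u$. Every automorphism gives a symmetry $(P_0,P_L)$.

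**The Existential Theory of the Reals.** The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding whether a Boolean combination of integer polynomial inequalities has a real solution. It contains NP. The class of complements is $\forall\mathbb R$.

**Why the Activation Matters.** Write $\mathrm a_\kappa(t)=\max(t,\kappa t)$ for a rational $0\le\kappa<1$. The case $\kappa=0$ is ReLU. For real $p,q$,
$$\mathrm a_\kappa(2p)+\mathrm a_\kappa(2q)\neq2\,\mathrm a_\kappa(p+q)\iff pq<0.\tag{1}$$
Thus two different sums of neurons can agree exactly when a sign condition fails. If we can take the conjunction of many such conditions, we obtain sums that agree for *all* weights and inputs precisely when a system of inequalities is infeasible. Analytic activations admit no such behavior, because sums that agree on an open set agree everywhere.

## 3 Computing Symmetry Slippage

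### 3.1 Hardness

We reduce from *simple order type realizability*. An instance $\chi$ assigns a sign $\pm$ to each triple $i<j<k$ in $[n]$. It is *realizable* if there are $n$ points in the plane whose triples have these orientations. Deciding this is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991; see Matoušek, 2014).

**Theorem 1.** *Fix a finite group $H$, a depth $L\ge4$, and an activation $\mathrm a_\kappa$. Given $\chi$ and an integer $m\ge2$ in unary, one can construct in polynomial time an $L$-layer dense MLP $\mathscr A$ and faithful actions of $H\times S_m$ on $I$ and $O$ such that every layer is $H$-equivariant and*
$$\operatorname{Sym}\mathscr A=\begin{cases}\underline H&\text{if $\chi$ is realizable,}\\ \underline{H\times S_m}&\text{otherwise.}\end{cases}$$
*Consequently, for $L$-layer dense MLPs with prescribed law $\mathrm A=\underline H$:*

1. *Computing additional generators $B$ with $\operatorname{Sym}\mathscr A=\langle\mathrm A,B\rangle$ is $\exists\mathbb R$-hard, even when $\mathrm A\le\operatorname{Sym}\mathscr A$ is promised.*
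2. *Deciding whether $\operatorname{Sym}\mathscr A=\mathrm A$ is $\exists\mathbb R$-complete under the promise that $\operatorname{Sym}\mathscr A$ is either $\mathrm A$ or a given group containing $\mathrm A$ with index two.*
3. *Deciding whether a given pair $(P,Q)$ lies in $\operatorname{Sym}\mathscr A$ is $\forall\mathbb R$-complete.*

*The same holds if each layer has a trainable bias shared by its neurons.*

Since $\mathrm{GI}\in\mathrm{NP}\subset\exists\mathbb R$, part 1 implies the earlier GI-hardness. It also rules out a polynomial-time reduction to GI, unless all of NP is solvable in quasipolynomial time. Taking $m$ large shows that it is hard even to distinguish no slippage from slippage of index $m!$.

The networks in Theorem 1 have no frozen weights and no constraints on weights or inputs. The instance is encoded entirely in the sharing pattern. The construction also gives an unconditional limit on numerical symmetry tests.

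**Corollary 2.** *Fix $H$ and $\kappa$. There are $c>0$ and four-layer dense MLPs of arbitrarily large size $N$ with the following property. The network has $\operatorname{Sym}\mathscr A=\underline H$, yet some pair $(P,Q)\notin\underline H$ satisfies $f^\theta(Px)=Qf^\theta(x)$ whenever all entries of $\theta$ and $x$ are rationals with at most $2^{N^c}$ bits.*

### 3.2 Composition

The *row* of a neuron $v$ is the array $(A_c(v,u))_{c,u}$. Duplicate neurons can hide symmetries from $\Sigma$, so we remove them first.

**Definition 3.** An MLP is *reduced* if, in every hidden layer, the rows are distinct, every neuron has an outgoing edge, and no row is zero when $\mathrm a(0)=0$.

Every MLP can be reduced in polynomial time without changing any $f^\theta$. For $\ell=1,\dots,L-1$, merge neurons with equal rows, adding their outgoing edge counts, and delete a zero row if $\mathrm a(0)=0$. Then, for $\ell=L-1,\dots,1$, delete neurons with no outgoing edge. The second pass removes only zero columns, so it creates no equal rows and no zero rows.

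**Theorem 4.** *Suppose that one of the following holds:*

1. *$\mathrm a$ is real-analytic on $\mathbb R$ and is not a polynomial;*
2. *$\mathrm a$ is ELU;*
3. *$\mathrm a=\mathrm a_\kappa$, and either $L=1$, or $L=2$ and the first layer is simple.*

*If $\mathscr A$ is reduced, with layers $\mathscr A_1,\dots,\mathscr A_L$, then*
$$\operatorname{Sym}\mathscr A=\operatorname{Sym}\mathscr A_L\circ\dots\circ\operatorname{Sym}\mathscr A_1=\{(P_0,P_L):(P_0,\dots,P_L)\in\operatorname{Aut}\Sigma\}.$$
*Consequently, for arbitrary MLPs of these types, computing generators of $\operatorname{Sym}\mathscr A$ is polynomial-time Turing equivalent to GI. This holds at each admissible depth and for each prescribed finite group.*

The composition theorem of Hume et al. concerns abstract architectures. It assumes a group acting on all layers whose input and output actions already contain $\operatorname{Sym}\mathscr A$, as well as separation and spanning conditions. Theorem 4 needs none of these for MLPs, because its proof constructs the hidden actions. The resulting picture for simple layers is:

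| Activation | $L\le2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| tanh, sigmoid, GELU, ELU | GI-complete | GI-complete | GI-complete |
| ReLU, leaky ReLU | GI-complete | open | $\exists\mathbb R$-hard |

### 3.3 Closed Forms

Let $K_1,\dots,K_L$ be nonempty subsets of a finite group $H$. The *convolutional MLP* with these supports has $V_\ell=H\times[n_\ell]$, where $n_\ell\ge1$. For $g\in H$ and $a\in K_\ell$, layer $\ell$ joins $(ga,p)\in V_{\ell-1}$ to $(g,q)\in V_\ell$ with color $(p,q,a)$.

**Proposition 5.** *Put $K=K_L\cdots K_1$ and $D=\langle KK^{-1}\rangle$. Under any hypothesis of Theorem 4, the convolutional MLP has $\operatorname{Sym}\mathscr A\cong D\wr S_{[H:D]}$.*

When every support equals $A$, Hume et al. (2026, Section 4) state this formula at all depths with $D_A=\langle AA^{-1}\rangle$ in place of $D$. The two agree if $A$ normalizes $D_A$, for example if $H$ is abelian or $e\in A$. Otherwise depth can matter. Take $H=S_3$ and $A=\{a,\tau a\}$, with $a$ a 3-cycle and $\tau$ a transposition. Then $D_A=\langle\tau\rangle$, and one layer has $48$ symmetries. With two layers, $D$ contains both $\tau$ and $a\tau a^{-1}$, so $D=H$ and only $6$ remain.

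## 4 Discussion

For analytic non-polynomial activations, slippage in a parameter-sharing MLP is always visible in its reduced graph. For ReLU, it can instead reflect the infeasibility of a real polynomial system, and no efficient graph simplification exposes it in general unless NP has quasipolynomial-time algorithms.

Several questions remain. We do not settle three-layer ReLU networks, polynomial activations, or continuous ambient groups. Our hard instances need biases to be absent or shared across a layer. Finally, we prove completeness for the two decision problems in Theorem 1, but only hardness for finding generators without the two-candidate promise.

## A Related Work

**Symmetries of Architectures.** Ravanbakhsh et al. (2017) related the symmetries of a parameter-sharing layer to automorphisms of a colored graph. Hume et al. (2026) used this correspondence to prove GI-hardness, which is the best previous lower bound we know of for this class. The tag neurons in Appendix B.1 adapt their coloring by $h^{-1}h'$. Shahverdi et al. (2026) show that an equivariant network with fixed, identifiable weights is layerwise equivariant. Theorem 4 is an all-weights counterpart for arbitrary sharing patterns, with no identifiability assumption.

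**Complexity of Networks.** Verification problems for ReLU networks with fixed weights are known to be hard (see Froese et al., 2024). Products of weights and activations make training $\exists\mathbb R$-complete (Abrahamsen et al., 2021), and likewise verification with weights in prescribed boxes (Wurm, 2026). We use the same source of nonlinearity, and the standard device of expressing a conjunction as a sum of clipped terms. Those reductions supply numerical data through weights, samples, or specifications. A sharing pattern offers no such data, so our gadget must remain sound for every value of every weight.

**Independence of Neurons.** The analytic case of Lemma 7 adapts the argument of Bravo et al. (2024), who simplified a theorem of Amir et al. (2023) on simulating color refinement with analytic activations. Removing cloned neurons is standard in identifiability theory (Vlačić and Bölcskei, 2019). Pacini et al. (2025) compare two copies of a network to study its separation power, a device we also use.

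## B Proofs of Results

### B.1 Proofs from Section 3.1

Throughout this subsection, $\mathrm a=\mathrm a_\kappa$. The orientation of three points $(\xi_i,\eta_i)$, $(\xi_j,\eta_j)$, $(\xi_k,\eta_k)$ is the sign of
$$(\xi_i\eta_j+\xi_j\eta_k+\xi_k\eta_i)-(\xi_j\eta_i+\xi_k\eta_j+\xi_i\eta_k).$$
Hence realizing $\chi$ amounts to solving $M=\binom n3$ strict inequalities
$$F_j(\xi,\eta)>G_j(\xi,\eta)\qquad(j=1,\dots,M),$$
where each of $F_j,G_j$ is a sum of three products $\xi_a\eta_b$ with distinct indices $b$. We treat the $\xi$'s as weights and the $\eta$'s as inputs.

To *run a network with offsets* $b_1,b_2,\dots$ means to add the real number $b_\ell$ to every preactivation in layer $\ell$.

**Lemma 6.** *From $\chi$ one can construct in polynomial time a three-layer MLP with simple layers, and two sums $Y_0,Y_1$ of disjoint sets of third-layer neurons, such that:*

*(i) For all weights, inputs, and offsets, if $Y_0\neq Y_1$, then $(\xi,\eta)$ or $(\xi,-\eta)$ realizes $\chi$.*

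*(ii) If $\chi$ is realizable, then $Y_0\ne Y_1$ for some weights and inputs, with zero offsets.*

*Proof.* Step 1 compresses the system into at most six sign conditions. Step 2 converts these into failures of equality, and Step 3 takes their conjunction. We allow parallel edges in the second and third layers until Step 4.

*Step 1.* Introduce one more weight $\xi_*$ and $M+3$ more inputs. Denote the products of these inputs with $\xi_*$ by $t,y,y',y_1,\dots,y_M$. Put
$$\psi(z)=\mathrm a(z+b_1),\qquad\phi(z)=\psi(z+t)-\psi(z).$$
The first layer consists of the neurons $\psi(z)$ and $\psi(z+t)$ for $z\in\{y,y'\}\cup\{F_j+y_j,\ G_j+y_j\}_{j\le M}$. Each reads every input at most once, so this layer is simple.

Since $\mathrm a$ is convex with slopes $\kappa$ and $1$, the function $\phi$ is monotone and takes values between $\kappa t$ and $t$. Therefore
$$\Delta_j:=\phi(F_j+y_j)-\phi(G_j+y_j)\quad\text{satisfies}\quad|\Delta_j|\le(1-\kappa)|t|.$$
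Put $\Delta_0=\phi(y)$ if $\kappa=0$, and $\Delta_0=\phi(y)-\phi(y')$ if $\kappa>0$. Let $E_1,\dots,E_r$ be the list
$$\psi(y),\quad\psi(y+t),\quad-\psi(y'),\quad-\psi(y'+t),\quad\Delta_0,\quad\sum_{j=1}^M\Delta_j-(M-1)\Delta_0,$$
with the third and fourth entries omitted if $\kappa=0$. Each $E_i$ is an integer combination of first-layer neurons.

Suppose all $E_i$ have the same strict sign. If $\kappa=0$, then $\psi(y)$ and $\psi(y+t)$ are positive, so $\Delta_0=t$. If $\kappa>0$, then $y+b_1$ and $y+t+b_1$ lie on one side of $0$, while $y'+b_1$ and $y'+t+b_1$ lie on the other. In that case $\{\phi(y),\phi(y')\}=\{t,\kappa t\}$. Either way, $|\Delta_0|=(1-\kappa)|t|\neq0$.

The last two entries of the list have positive ratio, so $\sum_j\Delta_j/\Delta_0>M-1$. Each summand is at most $1$, so each is positive. By monotonicity of $\phi$, all differences $F_j-G_j$ have the same strict sign. Thus $(\xi,\eta)$ or $(\xi,-\eta)$ realizes $\chi$.

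Conversely, given a realization, take $b_1=0$, $\xi_*=1$, $y=1$, $y'=-1$, and $y_j=-(F_j+G_j)/2$. Choose $0<t<1$ with $t<(F_j-G_j)/2$ for all $j$. Then $\Delta_j=\Delta_0=(1-\kappa)t$ for every $j$, all $E_i$ are positive, and $\psi(y)=1$. We call this choice the *witness*.

*Step 2.* Write $E_i=U_i^1-U_i^0$, where $U_i^0,U_i^1$ are nonnegative integer combinations of first-layer neurons. With second-layer weights $\alpha,\beta_1,\dots,\beta_r$, put
$$p_{2i-1}=\alpha U_i^1+\beta_i\psi(y),\qquad p_{2i}=\alpha U_i^0+\beta_i\psi(y).$$
Let $q=2r-1$. The second layer consists of the neurons appearing in
$$X_k^1=\mathrm a(2p_k+b_2)+\mathrm a(2p_{k+1}+b_2),\qquad X_k^0=2\,\mathrm a(p_k+p_{k+1}+b_2)\qquad(1\le k\le q).$$
By (1), $X_k^0\ne X_k^1$ exactly when $2p_k+b_2$ and $2p_{k+1}+b_2$ have strictly opposite signs. If this holds for every $k$, the numbers $2p_k+b_2$ alternate in sign. The differences $p_{2i-1}-p_{2i}=\alpha E_i$ then have a common strict sign, and so do the $E_i$.

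At the witness, take $b_2=0$, $\alpha=1$, and $\beta_i=-(U_i^0+U_i^1)/2$. Then $p_{2i-1}=E_i/2=-p_{2i}$. Hence $X_k^0\neq X_k^1$ for every $k$, and $\mathrm a(2p_1)>0$.

*Step 3.* With third-layer weights $\gamma_0,\dots,\gamma_q$, define for each $e\in\{0,1\}^q$ the neuron
$$Z_e=\mathrm a\Big(\gamma_0\,\mathrm a(2p_1+b_2)+\sum_{k=1}^q\gamma_kX_k^{e_k}+b_3\Big).$$
There are at most $2^{11}$ of these. Let $Y_0$ and $Y_1$ be the sums of $Z_e$ over $e$ of even and odd Hamming weight $|e|$, respectively.

If $X_k^0=X_k^1$ for some $k$, flipping $e_k$ matches the terms of $Y_0$ with those of $Y_1$, so $Y_0=Y_1$. Together with Steps 1 and 2, this proves (i).

At the witness, take $b_3=0$ and $\gamma_k=1/(X_k^1-X_k^0)$. Since $\mathrm a(2p_1)\neq0$, we can choose $\gamma_0$ so that the preactivation of $Z_e$ is $|e|-q+1$. Then
$$Z_e=\kappa(|e|-q+1)+(1-\kappa)\mathbf 1_{\{|e|=q\}}.$$
The first term is affine in $e$, so its alternating sum vanishes because $q\ge2$. Hence $|Y_1-Y_0|=1-\kappa\ne0$, proving (ii).

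*Step 4.* Every neuron has $O(M)$ incoming edges, counted with multiplicity. Replace each neuron of the first two layers by $O(M)$ identical copies, and route parallel edges to different copies. All layers become simple and no value changes. ∎

**Proof of Theorem 1.** We construct $\mathscr A$, bound its law from above, and then treat the two cases.

*Step 1: construction.* Let $J$ be the input set of the network in Lemma 6. Call the elements of $H\times[m]$ *blocks*, and put $I=H\times[m]\times J$ and $O=H\times[m]$. The group $\Gamma=H\times S_m$ acts on blocks by $(g,\pi)(h,i)=(gh,\pi i)$.

Give each block a copy of that network, reading the block's own inputs. All copies share their weights. Replace each of their third-layer neurons by $m$ copies.

Also give each block one *tag* neuron in each of the first three layers. The first tag of $(h,i)$ reads every input $(h',i',j)$, with the new color
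$$(h^{-1}h',\ \mathbf 1_{\{i=i'\}},\ j).$$
The second and third tags read only the preceding tag of their block, using one new color per layer. Let $T_{h,i}$ be the third tag.

The fourth layer has one neuron per block, with preactivation
$$\omega_0T_{h,i}+\omega_1\big((i-1)Y_1^{h,i}+(m-i)Y_0^{h,i}\big).$$
We realize the multiplicities by distinct copies, chosen independently of $h$. Any further layers have one neuron per block, reading its predecessor through a single shared weight.

All these layers are simple. Make them dense by giving every missing edge of layer $\ell$ a new color with weight $\nu_\ell$. The dense layer equals the sparse layer run with weights $w_c-\nu_\ell$ and offset
$$b_\ell=\nu_\ell\sum_{u\in V_{\ell-1}}z_u.$$
A shared bias, if present, is added to $b_\ell$. From now on, we use the shifted weights and the $\nu_\ell$ as coordinates on parameter space.

The construction takes polynomial time. The group $H$ preserves the coloring of every layer, so $\underline H\le\operatorname{Sym}\mathscr A$. The group $\Gamma$ preserves the coloring of every layer except the fourth. In particular, $b_1,\dots,b_4$ are $\Gamma$-invariant functions of $x$.

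*Step 2: $\operatorname{Sym}\mathscr A\le\underline\Gamma$.* Set $\omega_1$, the $\nu_\ell$, and any biases to $0$. Set $\omega_0$, the second and third tag weights, and the weights beyond layer four to $1$. Then $f^\theta(x)=\mathrm a^{\circ L}(Wx)$, where $W$ is the weight matrix of the first tags. Hence
$$f^\theta(x)-f^\theta(-x)=(1+\kappa^L)Wx.$$
Any $(P,Q)\in\operatorname{Sym}\mathscr A$ therefore satisfies $WP=QW$ for all tag weights, and so preserves the tag colors.

The color $(e,1,j)$ joins $(h,i)$ only to $(h,i,j)$, so $P(h,i,j)=(Q(h,i),j)$. Write $Q(h,i)=(\bar h,\bar i)$. For any two blocks, preservation of colors gives $\bar h^{-1}\bar h'=h^{-1}h'$, and $\bar i=\bar i'$ if and only if $i=i'$. The first condition makes $\bar hh^{-1}$ a constant $g$. The second makes $\bar i=\pi(i)$ for a permutation $\pi$. Thus $(P,Q)\in\underline\Gamma$.

*Step 3: $\chi$ is not realizable.* By Lemma 6(i), $Y_0^{h,i}=Y_1^{h,i}$ in every block, for all weights and inputs. The fourth-layer preactivation is then
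$$\omega_0T_{h,i}+\omega_1(m-1)Y_0^{h,i}+b_4,$$
which is $\Gamma$-equivariant. So are all later layers. Hence $\operatorname{Sym}\mathscr A=\underline\Gamma$.

*Step 4: $\chi$ is realizable.* Use the weights of Lemma 6(ii), and give every block the input from that lemma. Set $\omega_0$, the $\nu_\ell$, and any biases to $0$. Set $\omega_1$ and all later weights to $1$. The output at $(h,i)$ is
$$\mathrm a^{\circ(L-3)}\big((i-1)Y_1+(m-i)Y_0\big).$$
The arguments are distinct for distinct $i$, because $Y_0\neq Y_1$. So are the outputs: for $\kappa>0$ the activation is injective, and for $\kappa=0$ the arguments are nonnegative.

The input is fixed by $\Gamma$, so every $(g,\pi)$ that induces a symmetry must fix this output. This forces $\pi=\mathrm{id}$. Hence $\operatorname{Sym}\mathscr A=\underline H$.

*Step 5: consequences.* Take $m=2$. Given generators $B$, checking whether $B\subset\underline H$ decides realizability. This proves part 1. The case distinction also gives the lower bounds in parts 2 and 3, using for part 3 the pair induced by the transposition.

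For the upper bounds, the statement $(P,Q)\notin\operatorname{Sym}\mathscr A$ is an existential sentence of polynomial size. Quantify over $\theta$, $x$, and the neuron values on inputs $x$ and $Px$. Express $z=\mathrm a(s)$ as
$$(s\ge0\wedge z=s)\vee(s\le0\wedge z=\kappa s),$$
and require that some output coordinate violate equivariance. This proves part 3. For part 2, apply this test to any element of the larger group outside $\mathrm A$. ∎

**Proof of Corollary 2.** Goodman et al. (1989) show that there is $c'>0$ such that, for infinitely many $n$, some realizable simple order type on $n$ points needs a coordinate of absolute value at least $2^{2^{c'n}}$ in every integer realization. Apply Theorem 1 to it with $m=2$ and $L=4$. Then $N=n^{O(1)}$ and $\operatorname{Sym}\mathscr A=\underline H$. Let $(P,Q)$ be induced by the transposition.

Suppose $f^\theta(Px)\neq Qf^\theta(x)$, where all entries of $\theta$ and $x$ have at most $b$ bits. The argument of Step 3 shows that $Y_0\neq Y_1$ in some block. Lemma 6(i) then gives a realization whose coordinates are differences of weights and, up to sign, input entries. Clearing denominators gives an integer realization with $O(nb)$ bits per coordinate. Thus $b\ge2^{\Omega(n)}$, which exceeds $2^{N^c}$ for small fixed $c>0$ and large $n$. ∎

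### B.2 Proofs from Sections 3.2 and 3.3

We now regard $s_v$ and $z_v$ as functions of $(x,\theta)$.

**Lemma 7.** *Under hypothesis 1 or 3 of Theorem 4, every MLP, reduced or not, has the following properties.*

*(a) For $\ell\geq1$ and $v,v'\in V_\ell$, if $z_v\equiv z_{v'}$, then $s_v\equiv s_{v'}$. If $z_v\equiv0$, then $s_v\equiv0$ and $\mathrm a(0)=0$.*

*(b) For $\ell<L$, the distinct nonzero functions among $\{z_v:v\in V_\ell\}$ are linearly independent.*

*Proof.* Part (b) is clear for $\ell=0$.

*Analytic case.* We induct on $\ell$. Let $\varphi_1,\varphi_2,\dots$ be the distinct nonzero functions in layer $\ell-1$. They are independent and do not involve the weights of layer $\ell$. Hence the products $w_c\varphi_i$, for $c\in C_\ell$, are independent.

Let $s_1,\dots,s_k$ be the distinct nonzero preactivations in layer $\ell$. Each is a nonnegative combination of those products, so no $s_i+s_j$ vanishes identically. By analyticity, there is a point at which their values $r_1,\dots,r_k$ have distinct nonzero absolute values.

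Suppose $\lambda_0+\sum_i\lambda_i\mathrm a(s_i)\equiv0$. Scaling the weights of layer $\ell$ by $t$ gives $\lambda_0+\sum_i\lambda_i\mathrm a(tr_i)=0$ for all $t$. Infinitely many Taylor coefficients of $\mathrm a$ at $0$ are nonzero, so $\sum_i\lambda_ir_i^d=0$ for infinitely many $d$. If some $\lambda_i$ with $i\geq1$ were nonzero, the one with largest $|r_i|$ would dominate this sum for large $d$. Hence all coefficients vanish.

Thus $1,\mathrm a(s_1),\dots,\mathrm a(s_k)$ are independent. The only other function that can occur in this layer is the constant $\mathrm a(0)$, so (a) and (b) follow.

*Piecewise linear case.* Negating the weights of layer $\ell$ negates $s_v$, and $\mathrm a(s)-\mathrm a(-s)=(1+\kappa)s$. This gives (a).

It remains to prove (b) for a simple first layer. Suppose $\sum_v\lambda_v\mathrm a(s_v)\equiv0$, where the rows are distinct and nonzero. Adding the same identity at $-x$ gives $\sum_v\lambda_v|s_v|\equiv0$.

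Fix algebraically independent weights, and let $c(v,i)$ be the color of the edge from input $i$ to $v$. If two distinct rows give proportional linear forms in $x$, they have the same support. On this support,
$$w_{c(v,i)}w_{c(v',j)}=w_{c(v,j)}w_{c(v',i)}.$$
Choosing $i$ with $c(v,i)\ne c(v',i)$ shows that each of the two rows uses a single color.

Absolute values of pairwise nonproportional nonzero linear forms are independent, since each fails to be differentiable along its own hyperplane. So $\lambda_v=0$ for every row that uses several colors. For the single-color rows with a given support $S$, we get $\sum_c\lambda_{S,c}|w_c|=0$. Algebraically independent weights are dense, so these coefficients vanish too. ∎

**Proof of Theorem 4.** Assume first hypothesis 1 or 3.

*Step 1: the functions in each layer $\ell<L$ are distinct and nonzero.* This holds for $\ell=0$. If it holds for $\ell-1$, then Lemma 7(b) makes the products $w_cz_u$ independent. Distinct rows therefore give distinct preactivations, and nonzero rows give nonzero ones. Lemma 7(a) and reducedness complete the induction.

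*Step 2: every symmetry lifts to $\Sigma$.* Let $(P,Q)\in\operatorname{Sym}\mathscr A$. Place two copies of $\mathscr A$ side by side, with the same weights, one reading $x$ and the other reading $Px$. This is again an MLP, and its first layer is simple if that of $\mathscr A$ is. Lemma 7 therefore applies jointly to the functions $z_v(x)$ and $z_v(Px)$.

We construct, by downward induction, permutations $P_\ell$ of $V_\ell$ such that
$$z_{P_\ell v}(Px)\equiv z_v(x)\qquad(v\in V_\ell).$$
Start with $P_L=Q$. Given $P_\ell$, Lemma 7(a) equates the corresponding preactivations. Comparing coefficients of $w_c$ yields
$$\sum_uA_c(P_\ell v,u)\,z_u(Px)\equiv\sum_uA_c(v,u)\,z_u(x).\tag{2}$$
If $\ell=1$, take $P_0=P$.

If $\ell>1$, each $u\in V_{\ell-1}$ has an outgoing edge. So $z_u(x)$ occurs with positive coefficient on the right of (2) for some $v$ and $c$. By Step 1 and Lemma 7(b), it equals $z_{u'}(Px)$ for a unique $u'$. Put $P_{\ell-1}u=u'$. This map is injective by Step 1, hence a permutation.

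In both cases, comparing coefficients in (2) gives $A_c(P_\ell v,P_{\ell-1}u)=A_c(v,u)$. Thus $(P_0,\dots,P_L)\in\operatorname{Aut}\Sigma$. The reverse inclusion was noted in Section 2.

*Step 3: ELU.* On the open set where all inputs are negative and all weights are positive, every preactivation is nonpositive. There, the ELU network agrees with the network whose activation is $e^t-1$. This set is invariant under input permutations. By analytic continuation, every symmetry of the ELU network is a symmetry of the analytic one. Both activations vanish at $0$, so reducedness means the same for both, and Step 2 applies.

*Step 4: composition.* A one-layer MLP is reduced. So $\operatorname{Sym}\mathscr A_\ell$ is the automorphism group of the colored graph of layer $\ell$. Composing these relations gives exactly the pairs $(P_0,P_L)$ that extend to automorphisms of $\Sigma$.

*Step 5: complexity.* Reduce the given MLP, which keeps a simple first layer simple. Encode $\Sigma$ as a vertex-colored graph by subdividing its edges. Generators of the automorphism group of such a graph can be computed in polynomial time with a GI oracle (Mathon, 1979). Restricting them to $I$ and $O$ gives generators of $\operatorname{Sym}\mathscr A$.

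Conversely, for each finite $H$, Hume et al. (2026, Appendix B) construct $H$-equivariant dense layers with distinct rows whose automorphism groups are GI-hard to compute. Append $L-1$ layers, each consisting of an identity matrix with one color. The result is reduced and, by the formula just proved, has the same group. ∎

**Proof of Proposition 5.** The row of $(g,q)$ is nonzero and determines both $g$ and $q$. Every hidden neuron has an outgoing edge. So the network is reduced, and it suffices to compute $\operatorname{Aut}\Sigma$.

Colors record channels. An automorphism therefore acts on channel $p$ of layer $\ell$ by a permutation $t_{\ell,p}$ of $H$, subject to $t_{\ell-1,p}(ga)=t_{\ell,q}(g)a$ for all $p,q,g$ and $a\in K_\ell$. These equations force the permutations to be independent of the channel, and become
$$t_{\ell-1}(ga)=t_\ell(g)a\qquad(g\in H,\ a\in K_\ell).\tag{3}$$
Iterating gives $t_0(gk)=t_L(g)k$ for $k\in K$. Hence $t_L$ determines $t_0$, and $t_L(gkk'^{-1})=t_L(g)kk'^{-1}$ for $k,k'\in K$. That is, $t_L$ commutes with right multiplication by $D$.

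Conversely, suppose $t_L$ does so. Put $K^{(\ell)}=K_L\cdots K_{\ell+1}$, with $K^{(L)}=\{e\}$. Since $K^{(\ell)}(K^{(\ell)})^{-1}\subset KK^{-1}\subset D$, the permutation
$$t_\ell(g):=t_L(gk^{-1})\,k$$
does not depend on the choice of $k\in K^{(\ell)}$. Using $ka\in K^{(\ell-1)}$ to define $t_{\ell-1}$ verifies (3).

Thus $\operatorname{Sym}\mathscr A$ is isomorphic to the centralizer of a free $D$-action with $[H:D]$ orbits, which is $D\wr S_{[H:D]}$. ∎
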